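# Online Pooling of Dueling Bandits: The Price of Unresolved Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of dueling bandits lets users with the same preferences share pairwise feedback. Its guarantees begin once every user has been seen many times. Before the first split, all $m$ clusters are served by one pooled model, and on a large platform this stage may never end. We ask what can be learned during it. The natural target is the average preference vector, which determines the best common recommendation. With numerical ratings, its learning rate does not depend on $m$. With duels, we show that the minimax regret against this recommendation in dimension $d$ is $\widetilde\Theta(\min\{T,m\sqrt{dT}\})$ for $\log d\lesssim m\le\mathrm{poly}(d)$. The upper bound needs no cluster gap, user identities or knowledge of the item distribution. It rests on a dimension-free inequality that uses the fact that a duel compares two independent items. The lower bound holds even for separated clusters and identified users who return a constant number of times on average. We also show that the existing pooled algorithm can have linear regret, and that no polynomial statistical query algorithm estimates the average.

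## 1 Introduction

Contextual dueling bandits model a system that repeatedly shows two items and observes which one is preferred (Saha, 2021; Bengs et al., 2022). When the system has many users, it can save exploration by sharing data among those with the same tastes. Clustering of bandits does this for numerical rewards (Gentile et al., 2014), and the COLDB algorithm of Wang et al. (2025) extends the approach to duels. COLDB starts from the complete graph on $u$ users, deletes an edge when two users appear to differ, and fits one Bradley–Terry–Luce (BTL) model to each connected component.

The analysis of COLDB charges constant regret to each of its first $T_0$ rounds, where $T_0$ is at least of order $ud$. With millions of users, these rounds can cover the lifetime of the system. In fact, the graph stays connected as long as a single user has not yet arrived. This raises the question we study: *how well can a group of users be served from duels while its clusters remain unresolved?*

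The best common recommendation maximizes the group's average utility. With ratings it is easy to learn, because an average of linear models is a linear model. An average of BTL models is not a BTL model. The average preference vector is instead determined by the slope of the pooled win probability at a pair of *identical* items (Fox et al., 2012). Two random items in high dimension are almost never close, so it is unclear whether polynomially many duels reveal this slope.

We show that they do. Up to logarithms, the pooled win probability of $m$ clusters is approximately a kernel of rank $m$ on pairs of items, and identical pairs form its diagonal. Comparing the trace of this kernel with its Hilbert–Schmidt norm transfers accuracy from typical pairs to nearly identical pairs. The loss is about $\sqrt m$, with no explicit dependence on the dimension. This leads to *Mixture Averaging for Dueling Bandits* (MADB, Sec. 3.2), which has regret $\widetilde O(m\sqrt{dT})$.

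We then prove a matching lower bound (Sec. 4.3). For unresolved clusters, replacing ratings by duels therefore multiplies the regret by $m$, up to logarithms. This cost is present even when utilities have constant variance, so it is distinct from the familiar cost of a flat link function at large utility gaps.

## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean norm of a vector, $\mathrm{TV}$ for total variation distance, and $[n]=\{1,\dots,n\}$. The notation $\widetilde O,\widetilde\Theta$ hides logarithmic factors.

**Clustering Structure.** User $i\in[u]$ has an unknown preference vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le B$, where $B\ge1$. These vectors take at most $m$ distinct values, which define the clusters. Let $\mathcal P_m$ be the set of probability measures with at most $m$ atoms on the ball of radius $B$. The population and its average preference vector are
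$$\pi=\frac1u\sum_{i=1}^u\delta_{\theta_i}\in\mathcal P_m,\qquad \theta_\pi=\int\theta\,d\pi(\theta).$$

**Preference Feedback.** In round $t\in[T]$, a uniformly random user $i_t$ arrives with a set $\mathcal X_t$ of $K\ge2$ arms drawn from an unknown distribution $\rho$. All these draws are independent. The learner selects $x_{t,1},x_{t,2}\in\mathcal X_t$, possibly equal. It observes $y_t\in\{-1,1\}$ with conditional mean
$$\tau\big(\theta_{i_t}^\top(x_{t,1}-x_{t,2})\big),\qquad\text{where }\tau(a)=\tanh(a/2).$$
This is the BTL model with signed labels. Averaging over the user gives the *pooled response*
$$M_\pi(z)=\int\tau(\theta^\top z)\,d\pi(\theta).$$
For a function $F$, let $\|F\|_\rho^2=\mathbb E\,F(x-x')^2$, where $x,x'\sim\rho$ are independent.

**Pooled Regret.** We measure regret against the best common recommendation:
$$\bar R_T=\sum_{t=1}^T\Big(2\max_{x\in\mathcal X_t}\theta_\pi^\top x-\theta_\pi^\top x_{t,1}-\theta_\pi^\top x_{t,2}\Big).$$
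The regret $R_T$ of Wang et al. (2025) has $\theta_{i_t}$ in place of $\theta_\pi$. If the pair is chosen without looking at $i_t$, as COLDB does before its first split, then
$$\mathbb E R_T=2T\,\mathbb E\Big[\max_{x\in\mathcal X_1}\theta_{i_1}^\top x-\max_{x\in\mathcal X_1}\theta_\pi^\top x\Big]+\mathbb E\bar R_T.$$
The first term is the same for all such learners. Thus $\bar R_T$ is exactly the part of the regret that a pooled learner controls.

**Assumption 2.1 (Item Distribution).** For some $L\ge1$, an arm $x\sim\rho$ satisfies:

- (a) $\Pr(|v^\top x|>s)\le2e^{-s^2/2}$ for every unit vector $v$ and every $s>0$;
- (b) $\mathrm{TV}(x,x+w)\le L\|w\|$ for every $w\in\mathbb R^d$.

Part (a) includes all distributions on the unit ball. Part (b) holds with $L=1$ for $\mathcal N(0,I_d/2)$ and with $L=\sqrt d$ for the uniform distribution on the unit ball. It holds with $L=1/\sigma$ for any distribution perturbed by independent $\mathcal N(0,\sigma^2I_d)$ noise, where $\sigma\le1$.

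**Remark 1.** A full-rank covariance cannot replace (b). Let $d=1$ and let $\rho$ be uniform on $\{-1,1\}$. Put one third of the users at $\operatorname{artanh}(1/2)$ and the rest at $-\operatorname{artanh}(1/4)$. Every pooled duel is then a fair coin, although $\theta_\pi>0$. The mirror-image population has the same pooled response and the opposite best arm.

## 3 Algorithms

### 3.1 The Pooled Stage of COLDB

COLDB computes a ridge-regularized logistic maximum likelihood estimate $\hat\theta_t$ from the data of the current component. It also computes the regularized Gram matrix $V_{t-1}$ of the differences played there. For a deterministic $\alpha_t>0$, it selects
$$x_{t,1}=\arg\max_{x\in\mathcal X_t}\hat\theta_t^\top x,\qquad x_{t,2}=\arg\max_{x\in\mathcal X_t}\Big\{\hat\theta_t^\top x+\alpha_t\|x-x_{t,1}\|_{V_{t-1}^{-1}}\Big\},\tag{1}$$
where $\|z\|_V^2=z^\top Vz$. Its edge-deletion threshold is infinite for a user with no observations. Hence, in every round $t\le u$, rule (1) uses the data of all users.

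### 3.2 Mixture Averaging for Dueling Bandits (MADB)

MADB fits a mixture to the pooled data and retains only its mean. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\log(3mBKT),\qquad D=C_0LB^{3/2}\Lambda^3m\sqrt d,\qquad W=D\sqrt{KLT}.$$
Let $\mathcal G\subset\mathcal P_m$ consist of the measures whose atoms lie in a $1/T$-net of the ball and whose weights lie in a $1/T$-net of the simplex in $\ell_1$. By the volume bound, the nets can be chosen so that $\log|\mathcal G|\le2md\Lambda$.

**Algorithm 1 (MADB).** Input: $m,B,L,K,T$.

1. In round $n=1,2,\dots$, duel a uniformly random pair of distinct arms. Record their difference $z_n$ and the outcome $y_n$.
2. Compute $\hat\pi_n\in\arg\min_{\pi'\in\mathcal G}\sum_{t\le n}(y_t-M_{\pi'}(z_t))^2$ and its mean $\hat\theta_n=\theta_{\hat\pi_n}$.
3. If $n\|\hat\theta_n\|<2W$, continue with Line 1.
4. Otherwise, play $x_{t,1}=x_{t,2}=\arg\max_{x\in\mathcal X_t}\hat\theta_n^\top x$ in all remaining rounds.

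**Estimating the Average (Lines 1–2).** The fitted atoms need not resemble the true clusters. For example, equally large clusters at $\theta$ and $-\theta$ cancel in $M_\pi$. We will show that every mixture that fits the data nevertheless has nearly the correct mean.

**Stopping (Lines 3–4).** A random duel costs about $\|\theta_\pi\|$, while greedy play with estimation error $e$ costs about $e^2/\|\theta_\pi\|$. Line 3 balances these costs without knowing $\|\theta_\pi\|$.

## 4 Theoretical Analysis

### 4.1 The Pooled Stage of COLDB

A single BTL model can settle on the wrong common recommendation, even with the adaptive rule (1).

**Proposition 4.1.** *Let $d=1$, $K=2$, and let $\rho$ be uniform on $[-1,1]$. There are a distribution $\pi$ on $\{1,-1/2\}$ with rational weights and a constant $c>0$ with the following property. For every population of $u$ users with distribution $\pi$ and every $T\le u$, COLDB has $\mathbb E\bar R_T\ge cT$.*

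The proof is in Appendix A. The proposition concerns only the initial rounds, for which Wang et al. (2025) use the trivial bound.

### 4.2 Mixture Averaging for Dueling Bandits (MADB)

The main step is the following inequality, proved in Appendix B.

**Theorem 4.2.** *Under Assumption 2.1, for all $\pi,\pi'\in\mathcal P_m$ and $\varepsilon\in(0,1]$,*
$$\|\theta_\pi-\theta_{\pi'}\|\le CLB^{3/2}\sqrt m\,\log^{5/2}\!\Big(\frac{3mB}{\varepsilon}\Big)\big(\|M_\pi-M_{\pi'}\|_\rho+\varepsilon\big),$$
*where $C$ is an absolute constant.*

The bound involves neither the distances between clusters nor their sizes, and the dimension enters only through $L$ and $B$. It yields the following regret guarantee, proved in Appendix C.

**Theorem 4.3.** *Under Assumption 2.1, for every $u$, every $T$ and every population with at most $m$ clusters, MADB satisfies*
$$\mathbb E\bar R_T=O\big((BL)^{3/2}\Lambda^4\,m\sqrt{KdT}\big).$$

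The factor $m$ has two sources. Fitting about $md$ parameters to $n$ duels gives prediction error $\widetilde O(\sqrt{md/n})$. Passing from predictions to the mean costs another $\sqrt m$. The bound is polynomial in $B$ and does not involve the inverse minimum slope $1/\kappa_\mu$ of the link.

### 4.3 Lower Bounds

Both factors of $\sqrt m$ are necessary. In this subsection, $K=2$ and $\rho=\mathcal N(0,I_d/2)$, and we take $B=L=1$. With this scaling, a unit preference vector has utilities of constant variance in every dimension.

**Theorem 4.4.** *For every $A\ge1$ there are $c,C>0$ such that the following holds whenever*
$$d\ge C,\qquad C\log d\le m\le d^A,\qquad u\ge d,\qquad T\le Au.$$
*For every algorithm, including one that observes user identities, there is a population with at most $m$ clusters for which*
$$\mathbb E\bar R_T\ge\frac{c}{\log^3d}\min\{T,\ m\sqrt{dT}\}.$$
*Distinct cluster vectors in this population are at distance at least $1/\log^2d$.*

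The proof is in Appendix D. Every algorithm has expected regret $O(T)$ here, so Theorems 4.3 and 4.4 determine the minimax regret in this range up to logarithms. They also show that the exponent of $m$ in Theorem 4.2 cannot be reduced.

For comparison, suppose the learner receives ratings $r_t=\theta_{i_t}^\top x_t+\text{noise}$, with sub-Gaussian noise. The pooled problem is then a single linear bandit (Chu et al., 2011). On randomly chosen arms, $\frac2n\sum_{t\le n}r_tx_t$ estimates $\theta_\pi$ with error $\widetilde O(\sqrt{d/n})$. The same stopping argument gives regret $\widetilde O(\sqrt{dT})$ for every $m$. The linear dependence on $m$ is therefore caused by preference feedback.

Line 2 of MADB is an exhaustive search. Our last result gives evidence that it has no efficient substitute. A *statistical query* (SQ) algorithm accesses a random pooled duel $(z,y)$ by submitting functions $\psi$ with values in $[-1,1]$. An oracle returns $\mathbb E\psi(z,y)$ up to an adversarial error, whose maximum size is called the tolerance.

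**Theorem 4.5.** *For every $A\ge1$ there are $c,C>0$ such that the following holds for $d\ge C$. For every SQ algorithm making at most $d^A$ queries of tolerance $d^{-A}$, there are a distribution $\pi$ with at most $C\log d$ atoms and a valid oracle for which its output satisfies $\|\hat\theta-\theta_\pi\|\ge c/\log^2d$ with probability at least $1/3$.*

The proof is in Appendix E. Without computational restrictions, $\widetilde O(d)$ duels suffice for this accuracy by Lemma C.1.

## 5 Related Work

### 5.1 Clustering of Bandits

Gentile et al. (2014) introduced graph-based clustering of linear bandits, and Li et al. (2025) analyzed it under weaker assumptions, including Gaussian-perturbed contexts. We take the interaction model from Wang et al. (2025), whose stated bound after cluster recovery is $\widetilde O(d\sqrt{mT}/\kappa_\mu)$. That bound concerns personalized recommendations once each user has been seen often. Ours concerns the preceding stage and its common benchmark. Puech et al. (2026) study short dueling sessions empirically, using a learned mixture prior.

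### 5.2 Heterogeneous Preference Feedback

Siththaranjan et al. (2024) relate pooled BTL fitting to the Borda rule, and Proposition 4.1 exhibits this kind of bias for COLDB. Gölz et al. (2025) show that single comparisons among finitely many alternatives need not identify the one with the highest average utility. Remark 1 is an instance of their phenomenon. Aiyer and Shao (2026) show that $\Theta(\log(1/\Delta))$ repetitions of a comparison by the same user are necessary and sufficient to resolve a utility gap $\Delta$. In our model, items do not recur.

The closest positive result is due to Ge et al. (2026). They estimate the average linear preference from one comparison per voter, assuming unit-norm voters and freely chosen query directions. With equal norms and uniform directions, the link rescales every voter by the same factor, so a linear estimator works. Aouad et al. (2025) recover the average direction under symmetric heterogeneity. We allow unequal norms, asymmetric populations and an unknown item distribution.

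In econometrics, Fox et al. (2012) identify the moments of a random-coefficients logit from derivatives at the origin. Gautier and Kitamura (2013) estimate the coefficient density in binary choice at rates whose exponents deteriorate with dimension. Li et al. (2026) study nonparametric maximum likelihood for mixtures of logistic regressions. We know of no earlier result that determines how the cost of learning the mean depends on the number of components.

### 5.3 Proof Techniques

The trace inequality in Lemma B.2 is classical. Its use here is a multivariate relative of the shift-invariance arguments for exponential sums of Borwein and Erdélyi (2000); see also Erdélyi et al. (2020). The lower bounds use the second-moment method (Ingster and Suslina, 2003) and hidden directions with vanishing low-degree Hermite coefficients (Diakonikolas et al., 2017, 2020). Our construction keeps the mean large while cancelling these coefficients for every number of visits by a user.

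## 6 Conclusion

We determined the cost of serving unresolved clusters from pairwise feedback. Their best common recommendation can be learned with regret $\widetilde O(m\sqrt{dT})$, without recovering any cluster. For two Gaussian arms and $\log d\lesssim m\le\mathrm{poly}(d)$, this rate is optimal up to logarithms until it reaches the trivial bound, even when users return a constant number of times on average. We do not claim optimal dependence on $B$, $L$ or $K$. Adapting to unknown $m$, and determining how the factor $m$ fades as visits accumulate, remain open.

## References

- Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Aouad, A., El Gadarri, A., and Farias, V. F. (2025). The sign estimator: LLM alignment in the face of choice heterogeneity. arXiv preprint.
- Bengs, V., Saha, A., and Hüllermeier, E. (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*.
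- Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, 316.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kane, D. M., Kontonis, V., and Zarifis, N. (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.
- Erdélyi, T., Musco, C., and Musco, C. (2020). Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*.
- Fox, J. T., Kim, K., Ryan, S. P., and Bajari, P. (2012). The random coefficients logit model is identified. *Journal of Econometrics*, 166.
- Gautier, E. and Kitamura, Y. (2013). Nonparametric estimation in random coefficients binary choice models. *Econometrica*, 81.
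- Ge, L., Halpern, D., Kehne, G., and Vorobeychik, Y. (2026). Linear social choice with few queries: A moment-based approach. arXiv:2603.19510.
- Gentile, C., Li, S., and Zappella, G. (2014). Online clustering of bandits. *ICML*.
- Gölz, P., Haghtalab, N., and Yang, K. (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749.
- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Li, M., Zhang, P., and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
- Li, Z., Liu, M., Dai, X., and Lui, J. C. S. (2025). Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. *ICLR*.
- Puech, R., Salakhutdinov, G., and Bertsimas, D. (2026). Online LLM personalization from pairwise preferences across users. arXiv:2610.17203.
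- Saha, A. (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.
- Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. (2024). Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*.
- Trefethen, L. N. (2019). *Approximation Theory and Approximation Practice*, extended edition. SIAM.
- Wang, Z., Sun, J., Kong, M., Xie, J., Hu, Q., Lui, J. C. S., and Dai, Z. (2025). Online clustering of dueling bandits. *ICML*. arXiv:2502.02079.

## A Proof of Proposition 4.1

Give weight $p$ to $1$ and weight $1-p$ to $-1/2$, so that $\theta_\pi=(3p-1)/2$. For a duel between two independent arms with difference $z$,
$$\mathbb E[yz]=p\,\mathbb E[z\tau(z)]-(1-p)\,\mathbb E[z\tau(z/2)].$$
Strict concavity gives $\tau(a)<2\tau(a/2)$ for $a>0$, so this expectation is negative at $p=1/3$. Fix a rational $p>1/3$ for which it is still negative. Then $\theta_\pi>0$.

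For $t\le u$, the estimate $\hat\theta_t$ minimizes a strictly convex function whose derivative at zero is $-S_t/2$, where
$$S_t=\sum_{s<t}y_s(x_{s,1}-x_{s,2}).$$
Hence $\hat\theta_t$ has the sign of $S_t$.

In dimension one, rule (1) selects distinct arms exactly when $|\hat\theta_t|<\alpha_tV_{t-1}^{-1/2}$, with equality resolved by a fixed convention. This condition depends only on the past. The law of $yz$ is unchanged by swapping the arms. Therefore the increments of $S_t$ in rounds with distinct arms are i.i.d. with negative mean, and all other increments are zero.

A random walk with negative drift stays nonpositive forever with some probability $c'>0$. Thus $\Pr(S_t\le0)\ge c'$ for every $t\le u$. If $S_t<0$, the first selected arm is the smaller one. If $S_t=0$, both arms are selected. In either case, the conditional expected regret is at least $\theta_\pi\mathbb E|z|=2\theta_\pi/3$. Summing over $t$ proves the claim. ∎

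## B Proof of Theorem 4.2

In Appendices B and C, $C$ denotes an absolute constant that may change between occurrences. We use the fact that $\tau$ is holomorphic with $|\tau|\le1$ on the strip $|\operatorname{Im}a|\le1$.

**Lemma B.1.** *For $b\ge1$ and $\varepsilon\in(0,1]$, there is a polynomial $P$ of degree at most $Cb\log(2b/\varepsilon)$ such that $P'(0)=1/2$ and $|P-\tau|\le\varepsilon$ on $[-b,b]$.*

*Proof.* We use the following approximation theorem (Trefethen, 2019, Theorem 8.2). Suppose a function is holomorphic and bounded by $M$ in the ellipse with foci $\pm1$ whose semiaxes sum to $\beta>1$. Then it has a degree-$n$ polynomial approximation on $[-1,1]$ with error at most $2M\beta^{-n}/(\beta-1)$.

The function $g(a)=(\tau(a)-a/2)/a^2$ is holomorphic on the strip. It is bounded by $3/2$ there: directly when $|a|\ge1$, and by the maximum principle otherwise. Apply the theorem to $a\mapsto g(ba)$ with $\beta=1+1/b$, for which the minor semiaxis is at most $1/b$. This gives a degree-$n$ polynomial $Q$ with $|Q-g|\le3be^{-n/(2b)}$ on $[-b,b]$. Take $P(a)=a/2+a^2Q(a)$ and $n=\lceil2b\log(3b^3/\varepsilon)\rceil$. ∎

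**Lemma B.2.** *Let $\mu$ be a finite measure, and let $\Phi(x,x')=\sum_{l=1}^sf_l(x)g_l(x')$ with $f_l,g_l\in L^2(\mu)$. Then*
$$\Big|\int\Phi(x,x)\,d\mu(x)\Big|\le\sqrt s\,\|\Phi\|_{L^2(\mu\otimes\mu)}.$$

*Proof.* After a change of basis, which does not increase $s$, we may assume that the $f_l$ are orthonormal. Then $\|\Phi\|^2=\sum_l\|g_l\|^2$. The left side is $|\sum_l\langle f_l,g_l\rangle|\le\sum_l\|g_l\|$, and Cauchy–Schwarz finishes the proof. ∎

We can now prove the theorem. Put $r=\sqrt{2\log(16m)}$ and $b=B(2r+1)$. Take $P$ from Lemma B.1. Its degree $N$ satisfies $N\le CB\log^{3/2}(3mB/\varepsilon)$. Define
$$F(z)=\int P(\theta^\top z)\,d(\pi-\pi')(\theta),$$
and let $G$ be the set of $x$ such that $|\theta^\top x|\le Br$ for every atom $\theta$ of $\pi$ or $\pi'$. Assumption 2.1(a) gives $\rho(G^c)\le4me^{-r^2/2}=1/4$.

Fix $w$ with $\|w\|\le1/(2L)$, and let $\rho_w$ be the law of $x-w$ for $x\sim\rho$. By Assumption 2.1(b), the minimum $\rho\wedge\rho_w$ of these two measures has mass at least $1/2$. Its restriction $\mu$ to $G$ therefore has mass at least $1/4$.

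Consider the kernel $\Phi(x,x')=F(x+w-x')$. It has three properties.

1. Its diagonal is constant: $\Phi(x,x)=F(w)$.
2. It is a sum of at most $2m(N+1)$ products $f(x)g(x')$ of functions bounded on $G$. To see this, expand each $P(\theta^\top x+\theta^\top(w-x'))$ in powers of $\theta^\top x$.
3. It satisfies $\|\Phi\|_{L^2(\mu\otimes\mu)}\le\|M_\pi-M_{\pi'}\|_\rho+2\varepsilon$.

For the third property, all arguments of $P$ lie in $[-b,b]$ when $x,x'\in G$. Hence $\Phi$ is within $2\varepsilon$ of $(M_\pi-M_{\pi'})(x+w-x')$ there. Moreover, $\mu\otimes\mu\le\rho_w\otimes\rho$. Under the latter measure, $x+w$ and $x'$ are independent draws from $\rho$.

Lemma B.2 now gives
$$\sup_{\|w\|\le1/(2L)}|F(w)|\le4\sqrt{2m(N+1)}\,\big(\|M_\pi-M_{\pi'}\|_\rho+2\varepsilon\big).$$

Bernstein's polynomial inequality states that $|q'(0)|\le(N/h)\max_{[-h,h]}|q|$ for every polynomial $q$ of degree at most $N$. Apply it with $h=1/(2L)$ to $q(s)=F(sv)$, where $v$ is a unit vector. Since $q'(0)=v^\top(\theta_\pi-\theta_{\pi'})/2$, maximizing over $v$ yields
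$$\|\theta_\pi-\theta_{\pi'}\|\le16LN\sqrt{2m(N+1)}\,\big(\|M_\pi-M_{\pi'}\|_\rho+2\varepsilon\big).$$
Substituting the bound on $N$ completes the proof. ∎

## C Proof of Theorem 4.3

We first bound the estimation error. For this purpose, extend the exploration data to $T$ i.i.d. random duels. Each satisfies $\mathbb E[y\mid z]=M_\pi(z)$.

**Lemma C.1.** *With probability at least $1-T^{-2}$, we have $\|\hat\theta_n-\theta_\pi\|\le D/\sqrt n$ for all $n\in[T]$.*

*Proof.* Write $e(\pi')=\|M_{\pi'}-M_\pi\|_\rho$. Assumption 2.1(a) gives $\mathbb E(v^\top z)^2\le8$ for unit $v$. Since $\tau$ is $1/2$-Lipschitz and bounded by one, some $\pi^\circ\in\mathcal G$ has $e(\pi^\circ)\le3/T$.

For $\pi'\in\mathcal G$, let $Z=(y-M_{\pi'}(z))^2-(y-M_\pi(z))^2$. Then
$$|Z|\le4,\qquad\mathbb EZ=e(\pi')^2,\qquad\mathbb EZ^2\le16e(\pi')^2.$$
By Bernstein's concentration inequality and a union bound, with probability at least $1-T^{-2}$,
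$$\Big|\frac1n\sum_{t\le n}Z_t-e(\pi')^2\Big|\le\frac{e(\pi')^2}{2}+\frac{Cmd\Lambda}{n}$$
for all $\pi'\in\mathcal G$ and $n\in[T]$. Comparing $\hat\pi_n$ with $\pi^\circ$ gives $e(\hat\pi_n)^2\le Cmd\Lambda/n$. Now apply Theorem 4.2 with $\varepsilon=1/T$. ∎

Assumption 2.1(a) and a union bound also imply that, for every fixed $\theta$,
$$\mathbb E\max_{x\in\mathcal X_t}(\theta^\top x)^2\le C\Lambda\|\theta\|^2.\tag{2}$$

**Lemma C.2.** *Suppose $\theta_\pi\ne0$, and fix $\hat\theta$ with $\|\hat\theta-\theta_\pi\|\le e$. Playing the greedy arm for $\hat\theta$ twice has expected one-round regret at most*
$$C\Lambda KL\,\frac{e^2}{\|\theta_\pi\|}+\frac{CB\sqrt\Lambda}{T}.$$

*Proof.* For a unit vector $v$ and $h>0$, Assumption 2.1(b) gives
$$\Pr(s<v^\top x\le s+h)\le\mathrm{TV}(x,x+hv)\le Lh.$$
Condition on all arms but one, and sum over which arm is best. This shows that the two largest values of $\theta_\pi^\top x$ are within $h$ with probability at most $KLh/\|\theta_\pi\|$.

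Let $\ell=\sqrt{2\log(2KT^2)}$. With probability at least $1-T^{-2}$, every arm satisfies $|(\hat\theta-\theta_\pi)^\top x|\le\ell e$. On this event, the regret is at most $4\ell e$, and it is zero unless the two best utilities are within $2\ell e$. This gives the first term. Cauchy–Schwarz and (2) bound the contribution of the complementary event by the second term. ∎

We can now prove the theorem. We may assume $\theta_\pi\ne0$, since otherwise the regret is zero. Let $n_*\le T$ be the number of exploration rounds. Let $\mathcal E$ be the event that the bound in Lemma C.1 holds for all $n\le n_*$. This event is determined by the exploration data.

On $\mathcal E$, we have $n\|\hat\theta_n-\theta_\pi\|\le D\sqrt T\le W$ for all $n\le n_*$. The stopping rule therefore implies
$$n_*\|\theta_\pi\|\le3W+B\le4W,\qquad\text{and}\qquad n_*\|\theta_\pi\|\ge W\ \text{ if }n_*<T.$$

Whether round $t$ explores is determined before $\mathcal X_t$ is drawn. By (2), the expected exploration regret is at most
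$$C\sqrt\Lambda\,\|\theta_\pi\|\,\mathbb En_*\le C\sqrt\Lambda\,(4W+B/T).$$
On $\mathcal E$, Lemma C.2 with $e^2=D^2/n_*$ bounds the conditional expected regret of the remaining rounds by
$$C\Lambda\,\frac{KLTD^2}{W}+CB\sqrt\Lambda\le C\Lambda W.$$
The remaining rounds on $\mathcal E^c$ contribute at most $CB\sqrt\Lambda/T$ in expectation. Thus $\mathbb E\bar R_T\le C\Lambda W$, which is the stated bound. ∎

## D Proof of Theorem 4.4

In Appendices D and E, constants may depend on $A$, and $d$ is sufficiently large. Fix an even integer $k\ge6A+4$. The difference of the two arms is $z\sim\mathcal N(0,I_d)$.

We construct preference vectors of the form $\pm Ve_1+R\omega$, where $e_1$ is the first basis vector and $\omega\perp e_1$ is a hidden unit vector. The law of the scalars $(V,R)$ will make the sign nearly invisible to a learner who does not know $\omega$.

### D.1 Auxiliary Construction

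For $b\sim\mathcal N(0,1)$, define
$$\phi_n(r)=\mathbb E[\tau'(rb)b^n],\qquad\chi_n(r)=\mathbb E[\tau(rb)b^n].$$
Note that $\chi_0=0$. Let $\Psi$ be the finite family of products $\phi_{n_0}\chi_{n_1}\cdots\chi_{n_j}$ with
$$j\ge0,\qquad n_0\ge0,\qquad n_1,\dots,n_j\ge1,\qquad n_0+\dots+n_j<k.$$

**Lemma D.1.** *There are distinct $r_1,\dots,r_H\in[1/4,1/2]$ and real numbers $\lambda_1,\dots,\lambda_H$, depending only on $k$, such that $\sum_h\lambda_h=1$ and*
$$\sum_h\lambda_h\psi(r_h)=\sum_h\lambda_h\psi(-r_h)=0\qquad\text{for all }\psi\in\Psi.$$

*Proof.* Substituting $x=rb$ in the defining integrals shows that $\phi_n$ and $\chi_n$ extend holomorphically to $|\arg r|<\pi/4$. As $r\to\infty$ along the real axis, $\phi_n(r)\to0$ and $\chi_n(r)$ stays bounded. Hence every $\psi\in\Psi$ is analytic on $(0,\infty)$ and tends to zero at infinity.

By the identity theorem, no linear combination of $\Psi$ equals one on $[1/4,1/2]$. By finite-dimensional duality, $(1,0,\dots,0)$ lies in the span of the vectors $(1,(\psi(r))_{\psi\in\Psi})$ with $r\in[1/4,1/2]$. This gives the nodes and weights. The identities at $-r_h$ follow because each $\psi$ is even or odd. ∎

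Set
$$N=\lceil k\log d\rceil,\qquad s=\frac1{5N^{3/2}},\qquad w_l=\frac{(-1)^{l+1}(N!)^2}{l\,(N-l)!\,(N+l)!}\quad(l\in[N]).$$
Differentiating the Lagrange interpolant at the nodes $0,\pm s,\dots,\pm Ns$ gives the classical central difference formula
$$\Big|\sum_{l=1}^Nw_l\big(f(ls)-f(-ls)\big)-sf'(0)\Big|\le\frac{(N!)^2s^{2N+1}}{(2N+1)!}\sup|f^{(2N+1)}|.\tag{3}$$
The weights satisfy $w_1\ge1/2$ and $|w_l|\le1/l$.

Let $Z=\sum_{l,h}|w_l\lambda_h|$ and $\eta=s/(2Z)$. Draw $(l,h)$ with probability $|w_l\lambda_h|/Z$, and set
$$V=\operatorname{sign}(w_l\lambda_h)\,ls,\qquad R=\pm r_h,$$
where the sign of $R$ is an independent fair coin. Since $\sum_h|\lambda_h|\le2Z$, formula (3) shows that every smooth $f(v,r)$ satisfies
$$\frac12\mathbb E[f(V,R)-f(-V,R)]=\frac\eta2\sum_h\lambda_h\big(\partial_vf(0,r_h)+\partial_vf(0,-r_h)\big)+\mathrm{err},\tag{4}$$
where
$$|\mathrm{err}|\le\frac{(N!)^2s^{2N+1}}{(2N+1)!}\sup|\partial_v^{2N+1}f|.$$

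Taking $f=v$ gives $\mathbb EV=\eta$, and $Z\le C\log N$ gives $\eta\ge c/\log^2d$. Also, $\mathbb ER=0$ and $V^2+R^2\le1$. The pair $(V,R)$ takes at most $2HN$ values, which are at mutual distance at least $1/\log^2d$.

### D.2 Proof

Consider a user who answers $q\ge1$ duels. Let $Q_q$ be the law under which $z_1,\dots,z_q$ are standard Gaussian and $y_1,\dots,y_q$ are fair signs, all independent. Inner products and norms of functions below are taken under these laws and their products. A user with vector $\theta$ has density
$$\ell_\theta=\prod_{t=1}^q\big(1+y_t\tau(\theta^\top z_t)\big)$$
with respect to $Q_q$, and $\|\ell_\theta\|^2\le2^q$.

Let $\omega$ be uniform on the unit sphere of $e_1^\perp$. Define
$$X_\omega^\pm=\mathbb E_{V,R}\,\ell_{\pm Ve_1+R\omega},\qquad S_\omega=\frac{X_\omega^++X_\omega^-}{2},\qquad O_\omega=\frac{X_\omega^+-X_\omega^-}{2},\qquad\bar S=\mathbb E_\omega S_\omega.$$
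Both $\|S_\omega\|^2$ and $\|O_\omega\|^2$ are at most $2^q$.

**Lemma D.2.** *For all unit vectors $\omega,\omega'\perp e_1$, with $\xi=\omega^\top\omega'$:*

1. $\langle S_\omega-\bar S,O_{\omega'}\rangle=0$;
2. $|\langle S_\omega-\bar S,S_{\omega'}-\bar S\rangle|\le2^q\big(\xi^2+1/(d-1)\big)$;
3. $|\langle O_\omega,O_{\omega'}\rangle|\le8^q(\xi^k+d^{-k})$.

*Proof.* Put $a_t=e_1^\top z_t$ and $b_t=\omega^\top z_t$. Then $S_\omega$ and $O_\omega$ are fixed functions of $(a,b,y)$. Under $a\mapsto-a$, the first is even and the second is odd. This proves part 1.

Expand either function in Hermite polynomials of $b\in\mathbb R^q$, and let $g_n$ be the squared norm of its degree-$n$ part. The inner product of its copies at $\omega$ and $\omega'$ is $g(\xi)=\sum_ng_n\xi^n$, with $\sum_ng_n\le2^q$. Odd degrees vanish because $R$ has a fair sign.

For $S$, rotation invariance shows that the centered inner product is $g(\xi)-\mathbb Eg(\xi)$, where the expectation is over independent uniform directions. Since $0\le g(\xi)-g_0\le2^q\xi^2$ and $\mathbb E\xi^2=1/(d-1)$, part 2 follows.

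For part 3, it suffices to show that $O_\omega$ satisfies $\sum_{n<k}g_n\le8^qd^{-k}$. Apply (4) to $f(v,r)=\prod_t(1+y_t\tau(va_t+rb_t))$, for which
$$\partial_vf(0,r)=\sum_ty_ta_t\tau'(rb_t)\prod_{t'\ne t}\big(1+y_{t'}\tau(rb_{t'})\big).$$
Multiply this expression by a monomial in $b$ of degree less than $k$, and integrate over $b$. Because $\chi_0=0$, the result is a linear combination of the functions $\psi(r)$ with $\psi\in\Psi$, whatever the value of $q$. By Lemma D.1, the main term of (4) has no Hermite component of degree less than $k$. Hence $\sum_{n<k}g_n\le\|\mathrm{err}\|^2$.

The function $f(\cdot,r)$ is holomorphic and bounded by $2^q$ on $|\operatorname{Im}v|\le1/\|a\|_\infty$. Cauchy's estimate gives
$$|\mathrm{err}|\le2^q(N!)^2(s\|a\|_\infty)^{2N+1}.$$
Finally, $(N!)^2\le N^{2N+1}$ and $\mathbb E\|a\|_\infty^{4N+2}\le q(4N+1)!!\le q(5N)^{2N+1}$. Therefore
$$\|\mathrm{err}\|^2\le q4^q(5N^3s^2)^{2N+1}=q4^q\,5^{-(2N+1)}\le8^qd^{-k}.\qquad∎$$

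Next, we define priors on populations. Set
$$J=\Big\lfloor\frac{m-1}{2HN}\Big\rfloor\ge\frac{cm}{\log d},\qquad p=\min\Big\{\frac12,\ \frac{e^{-4A}J}{32}\sqrt{\frac{d-1}{T}}\Big\},\qquad\alpha=\frac pJ.$$
For $\sigma\in\{-1,1\}^J$, the prior $\Pi_\sigma$ first draws independent uniform directions $\omega_1,\dots,\omega_J$. Each user then independently receives the vector $0$ with probability $1-p$. Otherwise, the user receives $\sigma_jVe_1+R\omega_j$, with a uniform $j\in[J]$ and a fresh copy of $(V,R)$. Every resulting population has at most $m$ clusters. Write $\Pi_+$ and $\Pi_-$ for the priors with all signs positive and all signs negative.

We reveal $(i_t,z_t,y_t)$ after every round, where $y_t$ is the outcome of a duel between the two available arms. This only helps the learner. A self-duel is a fair coin, and the sum of the two Gaussian arms is independent of the revealed data, so both can be simulated.

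**Lemma D.3.** *The laws of $(i_t,z_t,y_t)_{t\le T}$ under $\Pi_+$ and $\Pi_-$ have total variation distance at most $1/2$.*

*Proof.* Let $q_i$ be the number of visits by user $i$. Sums and products over $i$ below range over users with $q_i\ge1$. We have
$$\mathbb E\sum_i8^{q_i}\le\sum_{t=1}^T\mathbb E\,8^{q_{i_t}}=8T(1+7/u)^{T-1}\le8Te^{7A}.$$
By Markov's inequality and the choice of $p$, with probability at least $3/4$,
$$\Gamma:=\alpha^2\sum_i8^{q_i}\le\frac{d-1}{32}.\tag{5}$$
The arrival sequence has the same law under all priors. Fix one that satisfies (5).

We change the signs one at a time. Consider two sign vectors that differ only at coordinate $j$, and condition on all directions except $\omega=\omega_j$. Given $\omega$, the users' data are independent. The density for user $i$ is $G_i+\alpha U_{i,\omega}^\pm$, where, with $q=q_i$,
$$U_{i,\omega}^\pm=S_\omega-\bar S\pm O_\omega,\qquad G_i=1-p+\alpha\bar S+\alpha\sum_{j'\ne j}X_{\omega_{j'}}^{\sigma_{j'}}.$$
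Here $G_i\ge1/2$ is a probability density that does not depend on $\omega$, and $U_{i,\omega}^\pm$ integrates to zero.

For a set $I$ of users, put
$$\Delta_I=\mathbb E_\omega\Big[\prod_{i\in I}U_{i,\omega}^+-\prod_{i\in I}U_{i,\omega}^-\Big].$$
The difference of the two joint densities, divided by $\prod_iG_i$, equals $\sum_I\alpha^{|I|}\Delta_I/\prod_{i\in I}G_i$. These summands are orthogonal under the density $\prod_iG_i$: integrate first over a user who belongs to just one of the two sets. By Cauchy–Schwarz and $G_i\ge1/2$, the total variation distance $\delta$ for this change satisfies
$$4\delta^2\le\sum_I(2\alpha^2)^{|I|}\|\Delta_I\|^2.$$

Let $\omega'$ be an independent copy of $\omega$. Let $s_i$ and $o_i$ be the inner products in parts 2 and 3 of Lemma D.2 for $q=q_i$. By part 1, the right side equals
$$2\,\mathbb E_{\omega,\omega'}\Big[\prod_i\big(1+2\alpha^2(s_i+o_i)\big)-\prod_i\big(1+2\alpha^2(s_i-o_i)\big)\Big].$$
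Telescoping the difference and applying parts 2 and 3 gives
$$\begin{aligned}4\delta^2&\le8\alpha^2\,\mathbb E\Big[\sum_i|o_i|\exp\Big(2\alpha^2\sum_{i'}(|s_{i'}|+|o_{i'}|)\Big)\Big]\\&\le8\Gamma\,\mathbb E\Big[(\xi^k+d^{-k})\exp\Big(4\Gamma\Big(\xi^2+\frac1{d-1}\Big)\Big)\Big].\end{aligned}$$

For every $n\ge1$,
$$\mathbb E\xi^{2n}=\frac{(2n-1)!!}{(d-1)(d+1)\cdots(d+2n-3)}\le\frac{\mathbb Eg^{2n}}{(d-1)^n},\qquad g\sim\mathcal N(0,1).\tag{6}$$
Expanding the exponential and using (5) and (6), we obtain
$$\delta^2\le Cd^{1-k/2}\,\mathbb E\big[(g^k+1)e^{g^2/8}\big]\le Cd^{1-k/2}.$$

By convexity, this bound survives averaging over the other directions. All $J\le d^A$ changes together cost at most $Cd^{A+1/2-k/4}\le1/4$. Adding the probability that (5) fails proves the lemma. ∎

We can now prove the theorem. Let $\nu_t\in\{-1,0,1\}$ be the number of times the first available arm is selected in round $t$, minus one. If the average preference vector is $\vartheta$, the regret of that round is
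$$r_t(\vartheta)=|\vartheta^\top z_t|-\nu_t\vartheta^\top z_t\ge0.$$
For $\vartheta_\pm=\pm p\eta e_1$, every action satisfies
$$r_t(\vartheta_+)+r_t(\vartheta_-)=2p\eta|e_1^\top z_t|.$$

The current arms are independent of the past data, $i_t$ and the learner's randomness. By Lemma D.3, the laws of those variables under the two priors have common mass at least $1/2$. Therefore
$$\mathbb E_+r_t(\vartheta_+)+\mathbb E_-r_t(\vartheta_-)\ge p\eta\sqrt{2/\pi}.$$
Hence, for one sign $\circ\in\{+,-\}$, we have $\mathbb E_\circ\sum_tr_t(\vartheta_\circ)\ge Tp\eta/3$.

Next, we replace $\vartheta_\circ$ by the realized average $\theta_\pi$. Given the directions, the vectors $\theta_i$ are i.i.d. with mean $\vartheta_\circ$ and $\mathbb E\|\theta_i\|^2\le p$. Thus the conditional expectation of $\|\theta_\pi-\vartheta_\circ\|$ is at most $\sqrt{p/u}$.

The conditions $u\ge d$ and $T\le Au$ imply $pu\ge cd$, so $\sqrt{p/u}\le p\eta/12$ for large $d$. We also have $|r_t(\vartheta)-r_t(\vartheta')|\le2|(\vartheta-\vartheta')^\top z_t|$, and $z_t$ is independent of the population. It follows that
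$$\mathbb E_\circ\bar R_T\ge\frac{Tp\eta}{3}-2T\sqrt{\frac pu}\ge\frac{Tp\eta}{6}.$$

It remains to enforce separation. By concentration on the sphere, all pairs $j\ne j'$ satisfy $|\omega_j^\top\omega_{j'}|\le1/2$, except with probability at most $2J^2e^{-(d-1)/8}=o(1)$. In that case, vectors built on different directions are at distance at least $1/4$ from one another and from zero. Distinct vectors built on the same direction are at distance at least $1/\log^2d$.

Conditional on any directions, the expected regret is at most $2T(p\eta+\sqrt{p/u})\le3Tp\eta$. The exceptional directions therefore contribute $o(Tp\eta)$. Consequently, some separated population has expected regret at least
$$\frac{Tp\eta}{7}\ge\frac{c}{\log^3d}\min\{T,m\sqrt{dT}\}.\qquad∎$$

## E Proof of Theorem 4.5

Let $\pi_\omega^\pm$ be the law of $\pm Ve_1+R\omega$ from Appendix D. It has at most $C\log d$ atoms and mean $\pm\eta e_1$.

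Take $q=1$. Since $\tau$ is odd and $R$ has a fair sign, $S_\omega=1$. A pooled duel therefore has density $1\pm O_\omega$ with respect to $Q_1$. For any query $\psi$, its expectation differs from that under $Q_1$ by $\pm\langle\psi,O_\omega\rangle$. By Cauchy–Schwarz, Lemma D.2 and (6),
$$\mathbb E_\omega\langle\psi,O_\omega\rangle^2=\big\langle\psi\otimes\psi,\ \mathbb E_\omega[O_\omega\otimes O_\omega]\big\rangle\le\big(\mathbb E_{\omega,\omega'}\langle O_\omega,O_{\omega'}\rangle^2\big)^{1/2}\le Cd^{-k/2}.$$

Let the oracle return the expectation under $Q_1$ whenever this answer is within tolerance, and the true expectation otherwise. Fix the algorithm's randomness, and consider the queries it makes when all answers come from $Q_1$. These queries do not depend on $\omega$. By Markov's inequality and a union bound, all these answers are valid for both signs, except with probability $Cd^{3A-k/2}=o(1)$ over $\omega$.

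When they are valid, the algorithm returns the same vector for $\pi_\omega^+$ and $\pi_\omega^-$. Its error is at least $\eta$ for one of them. Averaging over $\omega$, the sign and the algorithm's randomness gives failure probability at least $1/2-o(1)$. Hence some fixed distribution has error at least $\eta\ge c/\log^2d$ with probability at least $1/3$. ∎
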